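\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Well-Posedness and Optimal Placement of Point Wells\\
for the Incompressible Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider incompressible two-phase flow with nondegenerate capillary
diffusion in a homogeneous planar reservoir, driven by finitely many point
wells. The rates are continuous in time and the injection rates start from
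zero. With no restriction on the size of the rates or on the mobility ratio,
we prove that the weak solution is unique and that a tracking cost is
differentiable with respect to both the rates and the sites of the wells.
If the fractional flow has positive derivative and a well is never shut, the
gradient with respect to its site is the improper time integral of its rate
times the gradient of an adjoint pressure at the well. This gives necessary
conditions for optimal well placement.
\end{abstract}


\section{Introduction}

This paper concerns the dead oil isotherm problem with point wells:
\begin{equation}\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
+\sum_{i\in I_-}f_i(t)\,b(u)\,\delta_{x_i}
&\text{in }Q_T=\Omega\times(0,T),\\[2pt]
-\dv\left(d(u)\nabla p\right)=\sum_{i=1}^N f_i(t)\,\delta_{x_i}
&\text{in }Q_T,\\[2pt]
u|_{\partial\Omega}=p|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0 .
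\end{cases}
\end{equation}
The reservoir $\Omega\subset\R^2$ is a smooth bounded domain, $u$ is the oil
saturation, $p$ the global pressure, and $b=g/d$ the fractional flow of oil.
Well number $i$ has site $x_i$ and rate $f_i$. The wells $i\in I_+$ inject
water ($f_i\ge0$), and the wells $i\in I_-$ produce the mixture that reaches
them ($f_i\le0$). A wellbore is about $10^4$ times narrower than a reservoir,
which is why wells are represented by Dirac masses. The operator of the field
has to decide where to drill and how fast to pump. We describe this choice as
the minimization, over sites and rates, of
\begin{equation}\label{cost}
\begin{gathered}
J=J_0+\sum_{i=1}^N\int_0^T\Big(\frac{\beta_1}{2}|f_i|^{2q_0}
+\frac{\beta_2}{2}|f_i'|^2\Big)dt,\\
J_0=\frac12\|u-U\|_{2,Q_T}^2+\frac12\|p-P\|_{2,Q_T}^2 ,
\end{gathered}
\end{equation}
with given targets $U,P$ and constants $q_0>1$, $\beta_1,\beta_2>0$.

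The functional comes from Sidi Ammi and Torres \cite{ST1,ST2}, who ask for
the best sites of the production wells. Their control is a distributed source,
so the sites do not appear in their optimality system. We make the sites
themselves the unknowns. Our model differs from theirs in two further
respects. We use the incompressible pressure equation, as in \cite{GM},
without the term $\partial_tp$, and we include the withdrawal of oil by the
production wells. As in \cite{ST2}, the diffusion is nondegenerate.

For regular sources there is a large theory of existence, uniqueness and
regularity; see \cite{KS,GM,Chen}. Point wells have mostly been studied for
miscible displacement, whose simplest form is \eqref{P} with linear $\varphi$
and $b$. Ewing and Wheeler \cite{EW} treated unit mobility ratio, where the
pressure does not depend on $u$. For coupled models, with rough coefficients
and dispersion, Fabrie and Gallou\"et \cite{FG} and Droniou and Talbot
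\cite{DT1,DT2} proved existence of weak solutions. Their uniqueness is
described as open in \cite{DT2}, and we know of no uniqueness theorem for the
coupled problem \eqref{P}. Adjoint gradients for well placement are used in
reservoir simulation, where they are computed after smoothing the Dirac masses
\cite{SC} or by adding weak trial wells on a grid \cite{ZH}.

We assume that the rates are continuous and that $f_i(0)=0$ for $i\in I_+$.
No smallness is required. Under hypotheses (H1) and (H2) below, \eqref{P} has
exactly one weak solution (Theorem~\ref{thm:wp}), and $J_0$ is differentiable
in the sites and the rates (Theorem~\ref{thm:diff}). Its derivative in $f_i$
is the value $\Theta(x_i,t)$ of an adjoint pressure. If moreover $b'>0$ and
$f_i\ne0$ on $(0,T)$, then
\begin{equation}\label{formula}
\nabla_{x_i}J_0=\lim_{\tau\downarrow0}\int_\tau^{T-\tau}
f_i(t)\,\nabla\Theta(x_i,t)\,dt
\end{equation}
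(Theorem~\ref{thm:site}). The optimality conditions follow
(Theorem~\ref{thm:opt}).

The difficulty is that the velocity has size $|f_i|/|x-x_i|$ near a well. It
is as strong as the diffusion at every scale, and it depends on $u$. We
measure the difference of two solutions in $H^{-s}$ near the injection wells
and in $H^{s}$ near the production wells. For small $s>0$ the radial drift
does not destroy coercivity in these norms, however large the rate, and a
blow-up argument shows that the coupling is weak near the wells.
Formula \eqref{formula} needs more, since a well might act on itself through
its own singularity. If $\lambda$ is the local P\'eclet number, the singular
modes of the direct and adjoint equations have exponents $\lambda$ and
$\sigma$, where $\sigma^2+\lambda\sigma=1$. The self-interaction vanishes
because $\sigma+\lambda=1/\sigma>1$.

Several tools are borrowed. The role of the sign of the drift $x/|x|^2$ in
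linear scalar equations is known from Nazarov and Ural'tseva \cite{NU} and
Chernobai and Shilkin \cite{CS}. Our use of the strong maximum principle on
blow-up limits resembles that in \cite{KNSS}. Moving the wells by a change of
variables is the usual device of shape optimization \cite{SZ}.


\section{Preliminaries}

This section collects estimates valid for every weak solution. They are used
in \S\ref{sec:MR} to compare two solutions.

\subsection{Notation and Functional Spaces}

The following hypotheses are in force throughout.
\begin{description}
\item[(H1)] $\varphi,g,d\in C^3([0,1])$, $\varphi(0)=0$, and
$0<c_1\le\varphi',d\le c_2$. The function $b=g/d$ is nondecreasing, $b(0)=0$,
and $b>0$ on $(0,1]$.
\item[(H2)] $u_0\in C^2(\bar\Omega)$, $0\le u_0\le1$,
$u_0|_{\partial\Omega}=0$, and $U,P\in L^\infty(Q_T)$.
\end{description}
The partition $\{1,\dots,N\}=I_+\cup I_-$ is fixed. A \emph{design}
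$m=(x_i,f_i)_{i\le N}$ consists of distinct points $x_i\in\Omega$ and
functions $f_i\in C([0,T])$ such that
\begin{equation}\label{design}
f_i\ge0\ \text{ and }\ f_i(0)=0\quad(i\in I_+),\qquad f_i\le0\quad(i\in I_-).
\end{equation}
Designs converge when their sites converge and their rates converge uniformly.
We put
\[
v=-d(u)\nabla p,\qquad r(x)=\min_i|x-x_i|,\qquad
E_i=\frac{x-x_i}{2\pi|x-x_i|^2},
\]
and write $L^q(X)$ for $L^q(0,T;X)$. When working near one well we place it at
the origin.

A \emph{weak solution} is a pair with $u\in L^2(H^1_0(\Omega))$, $0\le u\le1$,
and $p\in L^\infty(W_0^{1,q}(\Omega))$ for all $q<2$, such that
$\dv v=\sum f_i\delta_{x_i}$ and
\[
\int_{Q_T}\big(-u\,\partial_t\psi+(\nabla\varphi(u)-b(u)v)\cdot\nabla\psi\big)
=\int_\Omega u_0\,\psi(\cdot,0)
\]
for all $\psi\in C_c^\infty(\Omega\times[0,T))$ that vanish near the
production wells. Nothing is imposed at those wells. The production term in
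\eqref{P} will be recovered in Lemma~\ref{lem:prod}.

Let $L^2_\kappa$ be the space with norm $\|r^{-\kappa}F\|_2$. On $\R^2$ let
$\Lambda=(-\Delta)^{1/2}$ and $|\phi|_\kappa=\|\Lambda^\kappa\phi\|_2$.
Hardy's inequality \cite{He} and its dual read
\begin{equation}\label{hardy}
\big\||x|^{-\kappa}\phi\big\|_2\le c|\phi|_\kappa,\qquad
|\phi|_{-\kappa}\le c\big\||x|^{\kappa}\phi\big\|_2\qquad(0\le\kappa<1).
\end{equation}
With $[a]=\sup(|a|+|x||\nabla a|)$ we have
\begin{equation}\label{mult}
|a\phi|_\kappa\le c[a]\,|\phi|_\kappa\qquad(|\kappa|<1).
\end{equation}
For $\kappa>0$ this follows from the Gagliardo form of the norm, from
\eqref{hardy}, and from
$\int|a(x)-a(x')|^2|x-x'|^{-2-2\kappa}dx'\le c[a]^2|x|^{-2\kappa}$.
For $\kappa<0$ it follows by duality.

We freely use the H\"older, Schauder, $W^{2,1}_q$ and Harnack estimates for
linear scalar equations \cite{LSU,Li}. We also use Lions' theorem
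\cite[Ch.~3]{LM}: a bounded measurable family of bilinear forms on $V$,
satisfying G{\aa}rding's inequality in a triple $V\subset H\subset V'$, gives
a Cauchy problem that is uniquely solvable in $L^2(V)\cap H^1(V')$.

\subsection{Coercive Estimates}

The first lemma is Meyers' estimate \cite{Me}, with a weighted variant.

\begin{lemma}\label{lem:ell}
There is $s_*\in(0,\frac14]$ with the following property. Let
$c_1\le a\le c_2$ be measurable, $|\frac1q-\frac12|\le s_*$ and
$F\in L^q(\Omega)^2$. Then $\dv(a\nabla w-F)=0$ has a unique solution
$w\in W_0^{1,q}(\Omega)$, and $\|\nabla w\|_q\le c\|F\|_q$. Moreover
\[
\big\||x-x_0|^\kappa\nabla w\big\|_2\le c\big\||x-x_0|^\kappa F\big\|_2
\qquad(|\kappa|\le s_*).
\]
Here $s_*$ and $c$ are uniform for $x_0$ in a compact subset of $\Omega$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$.
The equation is $\nabla w=\mathcal P\big((1-a/c_2)\nabla w+F/c_2\big)$.
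The operator $\mathcal P$ is bounded on $L^q$ for $1<q<\infty$. It differs
from the singular integral $\mathcal R=\nabla\Delta^{-1}\dv$ of the plane by
an operator with harmonic values. By \cite{St}, $\mathcal R$ is bounded on
$L^2(|x-x_0|^{2\kappa}dx)$ for $|\kappa|<1$. Hence $\mathcal P$ is bounded for
$\kappa=-\frac12$, and by duality for $\kappa=\frac12$. By interpolation its
norms tend to $1$ as $q\to2$ and as $\kappa\to0$, and the Neumann series
converges.
\end{proof}

The same bound holds in $L^2_\kappa$ for $|\kappa|\le s_*$. For $\kappa>0$ sum
over the wells, and for $\kappa<0$ split $F$ according to the nearest well.

The second lemma is the basis of the paper. Let $K=|x|^{-2}x\cdot\nabla$.

\begin{lemma}\label{lem:coer}
For $0<\kappa<1$ and real $\phi$ with finite right-hand side,
\begin{align}
\langle K\phi,\Lambda^{2\kappa}\phi\rangle
&\le\frac{\kappa}{1-\kappa^2}\,|\phi|_{1+\kappa}^2,\label{K1}\\
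\big\langle\dv(\phi\,x/|x|^2),\Lambda^{-2\kappa}\phi\big\rangle
&\ge-\frac{\kappa}{1-\kappa^2}\,|\phi|_{1-\kappa}^2.\label{K2}
\end{align}
If $a\ge c_1$ and $\kappa<\frac12$, then, with an absolute constant $c_0$,
\begin{equation}\label{K3}
\langle a\nabla\phi,\Lambda^{-2\kappa}\nabla\phi\rangle
\ge(c_1-c_0\kappa[a])\,|\phi|_{1-\kappa}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{hardy}, $|K\phi|_{\kappa-1}\le c|\phi|_{1+\kappa}$. In view of this
and \eqref{mult}, we may assume $\hat\phi\in C_c^\infty(\R^2\setminus\{0\})$.
Identify $\R^2$ with $\mathbb C$. Since $x/|x|^2=\nabla\log|x|$,
\[
\widehat{K\phi}(\omega)=\frac1{2\pi}\int_{\R^2}
\operatorname{Re}\frac{\omega'}{\omega-\omega'}\ \hat\phi(\omega')\,d\omega' .
\]
Expand the kernel in geometric series for $|\omega'|<|\omega|$ and for
$|\omega'|>|\omega|$. The angular modes decouple. At
$\omega=e^{\tau+\mathrm i\vartheta}$, the mode
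$e^{-(2+\kappa)\tau}\Psi(\tau)e^{\mathrm in\vartheta}$ is sent to
$e^{-\kappa\tau}(k_n*\Psi)(\tau)e^{\mathrm in\vartheta}$, where
\[
k_0=-e^{\kappa\tau}\mathbf 1_{\tau<0},\qquad
k_n=\tfrac12e^{-(|n|-\kappa)\tau}\mathbf 1_{\tau>0}
-\tfrac12e^{(|n|+\kappa)\tau}\mathbf 1_{\tau<0}\quad(n\ne0).
\]
Up to a common positive factor, this mode contributes $\int|\Psi|^2$ to
$|\phi|_{1+\kappa}^2$ and $\operatorname{Re}\int\bar\Psi\,(k_n*\Psi)$ to the
left side of \eqref{K1}. Only the even part of $k_n$ matters. For $n=0$ it is
the negative definite kernel $-\frac12e^{-\kappa|\tau|}$. For $n\ne0$ it is
$\frac14\big(e^{-(|n|-\kappa)|\tau|}-e^{-(|n|+\kappa)|\tau|}\big)$, whose $L^1$
norm is $\kappa/(n^2-\kappa^2)$. This proves \eqref{K1}, and \eqref{K2} is
\eqref{K1} applied to $\Lambda^{-2\kappa}\phi$.

Let $G=\Lambda^{-\kappa}\nabla\phi$. The function
$\gamma\mapsto\langle\Lambda^{-\gamma}a\Lambda^{\gamma}G,G\rangle$ is
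holomorphic for $|\gamma|<\frac12$. By \eqref{mult} and interpolation it is
bounded there by $c[a]\|G\|_2^2$. At $\gamma=0$ it is at least
$c_1\|G\|_2^2$. The Schwarz lemma at $\gamma=\kappa$ gives \eqref{K3}.
\end{proof}

\subsection{Existence of Weak Solutions}

We regularize the wells, as in \cite{FG}.

\begin{theorem}\label{thm:ex}
Every design has a weak solution.
\end{theorem}

\begin{proof}
Replace $\delta_{x_i}$ by smooth probability densities $\varrho_{i,n}$ whose
supports shrink to $x_i$, and let
$f_n^\pm=\sum_{i\in I_\pm}|f_i|\varrho_{i,n}$. Given a measurable $u^\circ$
with values in $[0,1]$, let $v^\circ$ be the velocity with coefficient
$d(u^\circ)$ and source $f_n^+-f_n^-$. By Lemma~\ref{lem:ell} it is bounded in
$L^\infty(L^q)$ for some $q>2$, for fixed $n$. The linear problem
\[
\partial_tu-\dv(\varphi'(u^\circ)\nabla u)+b'(u^\circ)v^\circ\cdot\nabla u
+f_n^+\frac{b(u^\circ)}{u^\circ}\,u=0,
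\]
with the initial and boundary values of \eqref{P}, has a unique energy
solution, and $0\le u\le1$ \cite[Ch.~III]{LSU}. The map $u^\circ\mapsto u$ is
compact in $L^2(Q_T)$ by the Aubin--Lions lemma, and continuous by uniqueness.
Schauder's theorem gives a solution of
\[
\partial_tu_n-\Delta\varphi(u_n)+\dv(b(u_n)v_n)=-f_n^-b(u_n).
\]
Test with $u_n$. After integration by parts, the convection and source terms
are bounded by $c\|f_n^++f_n^-\|_1$. Thus $u_n$ is bounded in $L^2(H_0^1)$.
By Lemma~\ref{lem:ell}, $p_n$ is bounded in $L^\infty(W_0^{1,q})$ for $q<2$,
so $\partial_tu_n$ is bounded in $L^2(W^{-1,q})$. Along a subsequence $u_n$
converges almost everywhere and $p_n$ weakly. The limit is a weak solution.
\end{proof}

\subsection{Regularity of Solutions}

Fix a design $m$ and a neighbourhood $\mathcal N$ of it in which the rates are
bounded and the sites stay in disjoint closed discs inside $\Omega$. The
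constants $c$ and $\alpha\in(0,\frac12]$ below are uniform over all weak
solutions with designs in $\mathcal N$.

For $(x,t)\in\bar Q_T$ with $R=r(x)>0$, let
$C_\theta=\bar Q_T\cap\big(B_{\theta R}(x)\times(t-\theta R^2,t]\big)$.
The \emph{rescaled} $u$ and $v$ are $u(x+R\,\cdot,t+R^2\cdot)$ and
$Rv(x+R\,\cdot,t+R^2\cdot)$. The next lemma is a scale-invariant form of the
classical planar regularity theory; compare \cite{KS}.

\begin{lemma}\label{lem:reg}
On $C_{1/4}$ the rescaled $u$ is bounded in $W_q^{2,1}$ for every $q<\infty$.
At each time the rescaled $v$ is bounded in $C^\alpha$, and the gradient of
the rescaled $u$ has $C^{1/2}$ norm at most $c(\osc_{C_{1/2}}u+R)$.
If $x_i$ is the well nearest to $x$, then
\begin{equation}\label{crit}
r|\nabla u|\le c,\qquad r|v|\le c\,(|f_i(t)|+r^\alpha).
\end{equation}
\end{lemma}

\begin{proof}
At each time $p=\sum f_jG_j$, where $-\dv(d(u)\nabla G_j)=\dv E_j$. Split
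$E_i$ at $|x-x_i|=R$. Apply Lemma~\ref{lem:ell} with $\kappa=s_*$ to the inner
part and with $\kappa=-s_*$ to the outer part. This bounds $\nabla G_i$ in
$L^2(\Omega\cap B_{R/2}(x))$. For $j\ne i$, the function $G_j$ has bounded
energy away from $x_j$ and solves the homogeneous equation there. By Meyers'
local estimate, the corresponding norm of $\nabla G_j$ is at most $cR^\alpha$.

So the rescaled $v$ has $L^2$ norm at most $c(|f_i|+R^\alpha)$ at each time.
We now pass to successively smaller cylinders. Meyers' estimate bounds $v$ in
$L^\infty(L^q)$ for some $q>2$. Then $u$ is H\"older continuous
\cite[Ch.~III, \S10]{LSU}, and the elliptic Schauder estimate gives the
assertions on $v$. Now
$\partial_tu-\Delta\varphi(u)=-b'(u)v\cdot\nabla u\in L^2$. Testing the Steklov
average of this equation with a cutoff times the time difference quotient of
$\varphi(u)$ gives $\varphi(u)\in W_2^{2,1}$. Thus $\phi=\varphi(u)$ is a
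strong solution of
\begin{equation}\label{kirch}
\partial_t\phi-\varphi'(u)\Delta\phi+b'(u)v\cdot\nabla\phi=0 .
\end{equation}
The leading coefficient is H\"older continuous and the drift is bounded.
The $W_q^{2,1}$ estimate \cite[Ch.~IV, \S\S9--10]{LSU}, applied to $\phi$ minus
a constant, finishes the proof. The rescaled initial value contributes $O(R)$.
\end{proof}

In particular $u$, $\nabla u$ and $v$ are continuous away from the wells, up to
$t=0$.

\begin{lemma}\label{lem:prod}
At a production well $x_i=0$ the function $u$ is continuous and, after
decreasing $\alpha$,
\begin{equation}\label{holder}
|u-u(0,t)|+r|\nabla u|\le c\,r^\alpha .
\end{equation}
The first equation of \eqref{P} holds in the sense of distributions on $Q_T$.
\end{lemma}

\begin{proof}
Suppose that $u\le l$ on $\partial B_R$ during a time interval, and let
$w=(u-l)_+\mathbf 1_{B_R}$. We claim that during this interval
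\begin{equation}\label{energy}
\frac{d}{dt}\int w^2+2c_1\int|\nabla w|^2\le0 .
\end{equation}
Let $\chi$ be a radial nondecreasing cutoff that vanishes near $0$, with
$\chi\to1$ and $\|\nabla\chi\|_2\to0$. Testing with $w\chi$ gives
\[
\frac12\frac d{dt}\int w^2\chi+\int\varphi'(u)|\nabla w|^2\chi
=-\int\varphi'(u)w\nabla w\cdot\nabla\chi+\int S\,v\cdot\nabla\chi,
\]
where $S=\int_0^{w}b'(l+\theta)\theta\,d\theta\ge0$. The first term on the right
tends to $0$. Let $\bar S$ be the angular mean of $S$. The flux of $v$ through
each small circle is $f_i\le0$, so $\int\bar S\,v\cdot\nabla\chi\le0$.
By \eqref{crit} and Poincar\'e's inequality on circles, the contribution of
$S-\bar S$ is at most $c\|\nabla u\|_2\|\nabla\chi\|_2$. This proves
\eqref{energy}. The same argument applies to $(l-u)_+$.

Let $D_R=\bar Q_T\cap(B_R\times(t_0-R^2,t_0])$, $M=\sup_{D_R}u$ and
$\omega=\osc_{D_R}u$. We show that, for a fixed $\theta_0<1$,
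\begin{equation}\label{osc}
\osc_{D_{R/2}}u\le\theta_0\,\omega+cR .
\end{equation}
Suppose first that $t_0\ge R^2$, and rescale $D_R$ to $B_1\times(-1,0]$.
By symmetry we may assume $M-u\ge\omega/2$ at a point with $|x|=\frac12$,
$t=-\frac34$. Harnack's inequality in the punctured disc gives
$u\le l:=M-c_\delta\omega$ for $\delta\le|x|\le\frac12$ and $t\ge-\frac12$.
On $B_{1/2}$ put
\[
w_n=\big(u-l-\gamma(1-2^{-n})\big)_+,\qquad
Y_n=\sup_{t\ge t_n}\int w_n^2+\int_{t_n}^0\!\int|\nabla w_n|^2,
\]
with $t_n=-\frac14-2^{-n-2}$. From \eqref{energy} and
$\|w\|_4^4\le c\|w\|_2^2\|\nabla w\|_2^2$ we obtain
$Y_0\le c(\delta c_\delta\omega)^2$ and $Y_{n+1}\le c8^n\gamma^{-2}Y_n^2$.
Hence $Y_n\to0$ for $\gamma=c'\delta c_\delta\omega$, with $c'$ independent of
$\delta$. Taking $c'\delta\le\frac12$ gives $u\le M-c_\delta\omega/2$ on
$D_{R/2}$.

Suppose next that $t_0<R^2$. We may assume
$\omega\ge4R\|\nabla u_0\|_\infty$ and, by symmetry, $M-u_0\ge\omega/4$ on
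$B_R$. Extend $\min(M-u,\omega/4)$ by $\omega/4$ to negative times. The weak
Harnack inequality for this supersolution gives $M-u\ge c\omega$ on
$\partial B_{R/2}\times[0,t_0]$. By \eqref{energy} the same bound holds inside.

This proves \eqref{osc}. Iteration and Lemma~\ref{lem:reg} give continuity and
\eqref{holder}. With \eqref{holder}, a cutoff argument shows that
$\partial_tu-\Delta\varphi(u)+v\cdot\nabla b(u)=0$ across the well, and that
$v\cdot\nabla b(u)=\dv(b(u)v)-f_ib(u(0,t))\delta_0$.
\end{proof}

We record a consequence. Let $a$ be a $C^2$ function of one or two such
saturations. By Lemmas \ref{lem:reg} and \ref{lem:prod}, the dyadic piece of
$a-a(0,t)$ at distance $R$ from a production well has rescaled $C^{1,1/2}$ norm
$O(R^\alpha)$. Summing the pieces gives, for a fixed cutoff $\chi$ and small
$R$,
\begin{equation}\label{dyadic}
\big\|\chi(\cdot/R)\,(a-a(0,t))\big\|_{H^{1+\kappa}}\le cR^{\alpha-\kappa}
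\qquad(0<\kappa<\alpha).
\end{equation}
The sum converges uniformly in $t$, so $u\in C([0,T];H^{1+\kappa})$ near the
well.

At an injection well $u$ is in general discontinuous at $t=0$. What survives is
the following. Here $x_i,f_i,r,E_i$ refer to the design of the solution
considered.

\begin{lemma}\label{lem:blow}
For every $\eps>0$ there are $\rho>0$ and a neighbourhood of $m$ such that
every weak solution with design in that neighbourhood satisfies, for
$0<|x-x_i|\le\rho$ and $0\le t\le T$,
\[
r|\nabla u|+r|v-f_iE_i|\le\eps\quad(1\le i\le N),\qquad
f_i\,u\le\eps\quad(i\in I_+).
\]
\end{lemma}

\begin{proof}
Consider any sequence of designs $m_n\to m$, of weak solutions $u_n$, of times
$t_n\to t_*$, and of points $y_n$ at distance $r_n\to0$ from the $i$th well
$x_i^n$. Let $f_*$ be the $i$th rate of $m$ at time $t_*$. It suffices to show
that the quantities in the lemma, evaluated at $(y_n,t_n)$, tend to $0$ along a
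subsequence.

Extend $u_n$ by $u_0$ and $v_n$ by $0$ to negative times. By
Lemma~\ref{lem:reg}, along a subsequence,
\[
u_n(x_i^n+r_nx,t_n+r_n^2t)\to u_\infty,\qquad
r_nv_n(x_i^n+r_nx,t_n+r_n^2t)\rightharpoonup v_\infty
\]
on $(\R^2\setminus\{0\})\times(-\infty,0]$. The first convergence is locally
uniform, together with that of the gradients. We claim that $u_\infty$ is
constant, and that $f_*u_\infty=0$ if $i\in I_+$. For $i\in I_-$ this follows
from \eqref{osc}.

Let $i\in I_+$ and $f_*=0$. Then $v_\infty=0$ by \eqref{crit}, and
$\partial_tu_\infty=\dv(\varphi'(u_\infty)\nabla u_\infty)$ off the origin.
Since $u_\infty$ is bounded, Caccioppoli's inequality with logarithmic cutoffs
shows that it is a local energy solution on $\R^2\times(-\infty,0]$. The
H\"older estimate on larger and larger cylinders shows that it is constant.

Let $i\in I_+$ and $f_*>0$. Then $t_*>0$ by \eqref{design}. Let $L$ be the
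supremum of the limit points of $u_n(y_n,t_n)$ over all sequences as above with
this $t_*$. A diagonal sequence attains $L$. For that sequence $u_\infty\le L$,
with equality at a point where $|x|=1$ and $t=0$. The punctured plane is
connected, so $u_\infty\equiv L$ by the strong maximum principle. On the other
hand, the bound \eqref{crit} lets us pass to the limit across the origin:
\[
\partial_tu_\infty-\Delta\varphi(u_\infty)+\dv(b(u_\infty)v_\infty)=0,\qquad
\dv v_\infty=f_*\delta_0 .
\]
Hence $b(L)f_*=0$, and $L=0$ by (H1). So $u_\infty=0$ for every sequence, and
the claim is proved.

Finally, along a subsequence the rescaled velocities at $t=0$ converge locally
uniformly off the origin. Since $u_\infty$ is constant, their limit is the
gradient of a harmonic function in the punctured plane. It is $O(1/|x|)$ and
has flux $f_*$, so it equals $f_*x/(2\pi|x|^2)$.
\end{proof}


\section{Main Results}\label{sec:MR}

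We first derive the system satisfied by the difference of two solutions.
Let $(u,p)$ be a weak solution for $m$. Let $\tilde m=(x_i+h_i,f_i+k_i)$ be a
nearby design, and put
\[
|\tilde m-m|=\sum_i\big(|h_i|+\|k_i\|_{L^2(0,T)}\big).
\]
Fix $\rho_0\le1$ and functions $\eta_i\in C_c^\infty(\Omega)$ with disjoint
supports and $\eta_i=1$ on $B_{\rho_0}(x_i)$. Set
\[
\xi=\sum_ih_i\eta_i,\qquad\Phi=\mathrm{id}+\xi,\qquad
A=(\det D\Phi)\,D\Phi^{-1}D\Phi^{-\top}.
\]
Let $(\tilde u,\tilde p)$ be a weak solution for $\tilde m$ composed with
$\Phi$, and let $\tilde v=-d(\tilde u)A\nabla\tilde p$. Its wells are at the
points $x_i$, near which $\Phi$ is a translation.

For a field $y$ that is divergence free away from the wells, define
$\sT(y,\phi)$ to be $y\cdot\nabla\phi$ near the production wells and
$\dv(\phi y)$ away from them. By Lemma~\ref{lem:prod},
\[
(\det D\Phi)\,\partial_t\tilde u-\dv(A\nabla\varphi(\tilde u))
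+\sT(\tilde v,b(\tilde u))=0,\qquad
\dv\tilde v=\sum_i(f_i+k_i)\delta_{x_i}.
\]
Let $a$, $b^\sharp$, $d^\sharp$ be the divided differences of $\varphi$, $b$,
$d$ between $u$ and $\tilde u$, and put
\[
\cA_0e=-\Delta(ae)+\sT(\tilde v,b^\sharp e).
\]
Then $e=\tilde u-u$, $w=\tilde p-p$ and $y=\tilde v-v$ solve
\begin{equation}\label{L}
\begin{cases}
\partial_te+\cA_0e+\sT(y,b(u))=F,\\
y=-d(u)\nabla w-d^\sharp e\nabla\tilde p+G,\qquad\dv y=\sum_ik_i\delta_{x_i},\\
e|_{\partial\Omega}=w|_{\partial\Omega}=0,\qquad e|_{t=0}=e_0,
\end{cases}
\end{equation}
with
\begin{equation}\label{data}
\begin{gathered}
F=(1-\det D\Phi)\,\partial_t\tilde u+\dv\big((A-I)\nabla\varphi(\tilde u)\big),\\
G=-d(\tilde u)(A-I)\nabla\tilde p,\qquad e_0=u_0\circ\Phi-u_0 .
\end{gathered}
\end{equation}
When $\Phi=\mathrm{id}$ and $(\tilde u,\tilde p)=(u,p)$ in the coefficients, we
call \eqref{L} the \emph{linearized system}.

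The spaces for \eqref{L} depend on two numbers, $s\in(0,\frac14]$ and
$\rho<\rho_0/2$, which are fixed in Lemma~\ref{lem:lin}. For $1\le i\le N$ let
$\chi_i$ be a cutoff with support in $B_{\rho/2}(x_i)$ and equal to $1$ on
$B_{\rho/4}(x_i)$. Let $\chi_0=1-\sum\chi_i$ and
\[
s_i=-s\quad(i\in I_+),\qquad s_i=s\quad(i\in I_-).
\]
For $j=-1,0,1$, let $\cH^j$ consist of the distributions $e$ such that
$\chi_ie\in H^{j+s_i}(\R^2)$ for $i\ge1$, and such that $\chi_0e$ lies in
$H^{-1}(\Omega)$, $L^2(\Omega)$, $H^1_0(\Omega)$ respectively. Since the
supports are bounded, we may use the inner product and norm
\begin{gather*}
(e,e')_{\cH^0}=\int\chi_0^2ee'
+\sum_{i\ge1}\langle\chi_ie,\Lambda^{2s_i}\chi_ie'\rangle,\\
\|e\|_{\cH^1}^2=\|\nabla(\chi_0e)\|_2^2+\sum_{i\ge1}|\chi_ie|_{1+s_i}^2 .
\end{gather*}
The inner product extends to $\cH^{-1}\times\cH^1$. Let
$\cW=L^2(\cH^1)\cap H^1(\cH^{-1})$. Then $\cW\subset C([0,T];\cH^0)$ and
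$\frac d{dt}\|e\|_{\cH^0}^2=2(\partial_te,e)_{\cH^0}$, as one sees for each
$\chi_ie$ separately. Let $\cW_0=\{e\in\cW:e(0)=0\}$. Note that $e\in\cH^1$
implies $e\in H^{1-s}(\Omega)$, and hence $e/r\in L^2_{-s}$.

\subsection{Uniqueness and Stability}

\begin{theorem}\label{thm:wp}
Assume (H1) and (H2). For every design $m$, problem \eqref{P} has exactly one
weak solution $(u_m,p_m)$. For each $q<2$ there is a constant $C$ such that,
for all designs $\tilde m$ in a neighbourhood of $m$,
\[
\|u_{\tilde m}-u_m\|_{2,Q_T}+\|p_{\tilde m}-p_m\|_{L^2(L^q)}
\le C\,|\tilde m-m| .
\]
\end{theorem}

The theorem rests on a linear estimate.

\begin{lemma}\label{lem:lin}
One can choose $s$, $\rho$ and a neighbourhood of $m$ so that the following
holds, uniformly for $\tilde m$ in the neighbourhood. For all
$F\in L^2(\cH^{-1})$, $G\in L^2(Q_T)^2$, $k\in L^2(0,T)^N$ and $e_0\in\cH^0$,
system \eqref{L} has a unique solution with $e\in\cW$ and
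$\nabla w\in L^2(L^2_{-s})$. It satisfies
\[
\|e\|_{\cW}+\|\nabla w\|_{L^2(L^2_{-s})}\le
C\big(\|F\|_{L^2(\cH^{-1})}+\|G\|_{2,Q_T}+\|k\|_2+\|e_0\|_{\cH^0}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
\emph{Step 1: the parameters.}
Near each well, extend $a$ from $B_{\rho_0/2}$ to $\R^2$ by a fixed cutoff, so
that $a\ge c_1$. By \eqref{crit}, $[a]\le a_{\max}$ uniformly on $\mathcal N$.
Let $\ell_{\max}$ be a bound on $\mathcal N$ for
$\|b'\|_\infty\|f_i\|_\infty/2\pi$. Fix $0<s\le\min(s_*,\alpha/3)$ with
\begin{equation}\label{s}
c_0\,s\,a_{\max}+\frac{s}{1-s^2}\,\ell_{\max}\le\frac{c_1}4 .
\end{equation}
Given $\eps\in(0,1)$, take $\rho$ and the neighbourhood from
Lemma~\ref{lem:blow}, so small that also $\rho^s\le\eps$ and
$\|k_i\|_\infty\le\eps$ for the increments $k_i$ of the rates of $\tilde m$.
Write $\tilde f_i$ for these rates. In this proof $c$ is independent of $\eps$
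and $\rho$, while $C$ may depend on them.

Fix a time. For $e\in\cH^1$ let $y$ solve the second line of \eqref{L} with
$G=0$ and zero divergence, and put $\cA e=\cA_0e+\sT(y,b(u))$. We shall prove
\begin{equation}\label{garding}
(\cA e,e)_{\cH^0}\ge\frac{c_1}4\|e\|_{\cH^1}^2-C\|e\|_{\cH^0}^2 .
\end{equation}
The same estimates show that $\cA$ is bounded from $\cH^1$ to $\cH^{-1}$.

\emph{Step 2: the local part.}
Let $\phi=\chi_ie$. The commutator
\[
\chi_i\cA_0e-\cA_0\phi=2\dv(ae\nabla\chi_i)-ae\Delta\chi_i
-b^\sharp e\,\tilde v\cdot\nabla\chi_i
\]
is supported away from the wells, and its $H^{-1/2}$ norm is at most
$C\|e\|_{H^{1/2}}$. For $i=0$ we have
$\langle\cA_0\phi,\phi\rangle\ge c_1\|\nabla\phi\|_2^2
-C\|\phi\|_2\|\nabla\phi\|_2$.

Let $i\in I_+$ and $\ell=b'(0)\tilde f_i/2\pi\in[0,\ell_{\max}]$. Then
\begin{gather*}
\cA_0\phi=-\dv(a\nabla\phi)+\ell\dv(\phi\,x/|x|^2)+\dv(\phi X),\\
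X=b^\sharp(\tilde v-\tilde f_iE_i)+(b^\sharp-b'(0))\tilde f_iE_i-\nabla a .
\end{gather*}
On $B_\rho$ we have $\tilde f_i(u+\tilde u)\le3\eps$, so Lemma~\ref{lem:blow}
gives $r|X|\le c\eps$. By \eqref{hardy},
$|\phi X|_{-s}\le c\eps|\phi|_{1-s}$. Now \eqref{K2}, \eqref{K3} and \eqref{s}
yield
\begin{equation}\label{loc}
\langle\cA_0\phi,\Lambda^{2s_i}\phi\rangle
\ge\big(\tfrac34c_1-c\eps\big)|\phi|_{1+s_i}^2 .
\end{equation}

Let $i\in I_-$. Denote by $a^0$ and $b^0$ the values of $a$ and $b^\sharp$ at
the well, and let $\ell=b^0|\tilde f_i|/2\pi\in[0,\ell_{\max}]$. Then
\begin{multline*}
\cA_0\phi=-a^0\Delta\phi-\ell K\phi+b^0(\tilde v-\tilde f_iE_i)\cdot\nabla\phi\\
-\Delta\big((a-a^0)\phi\big)+\tilde v\cdot\nabla\big((b^\sharp-b^0)\phi\big).
\end{multline*}
By \eqref{hardy}, $|X\cdot\nabla\phi|_{s-1}\le c\|rX\|_\infty|\phi|_{1+s}$ for
any field $X$. Since $H^{1+s}$ is an algebra, \eqref{dyadic} bounds
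$(a-a^0)\phi$ and $(b^\sharp-b^0)\phi$ in $H^{1+s}$ by
$c\rho^{\alpha-s}|\phi|_{1+s}$. So the last three terms have
$|\cdot|_{s-1}$ norm at most $c\eps|\phi|_{1+s}$. By \eqref{K1} and \eqref{s},
inequality \eqref{loc} holds again.

\emph{Step 3: the coupling.}
Let $\Omega_j$ be the set of points whose nearest well is $x_j$. Write
$y=\sum y_j$, where $y_j$ is generated by
$\mathbf 1_{\Omega_j}d^\sharp e\nabla\tilde p$. By Lemmas \ref{lem:ell} and
\ref{lem:blow} and by \eqref{hardy},
\[
\big\||x-x_j|^sy_j\big\|_2\le c\,(|\tilde f_j|+\eps)\|e\|_{\cH^1}+C\|e\|_2 .
\]
For $j\ne i$ we have $|x-x_i|^s\le c\rho^s|x-x_j|^s$ on $B_\rho(x_i)$.
Therefore
\begin{equation}\label{y}
\|r^sy\|_{2,B_\rho(x_i)}\le c\,(|\tilde f_i|+\eps)\|e\|_{\cH^1}+C\|e\|_2 .
\end{equation}
If $i\in I_+$, then $b(u)(\tilde f_i+\eps)\le c\eps$ on $B_\rho(x_i)$, and so
\[
|\chi_ib(u)y|_{-s}\le c\eps\|e\|_{\cH^1}+C\|e\|_2 .
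\]
If $i\in I_-$, then \eqref{holder} and \eqref{y} give
\[
|\chi_i\,y\cdot\nabla b(u)|_{s-1}\le c\rho^{\alpha-2s}\|r^sy\|_{2,B_\rho(x_i)}
\le c\eps\|e\|_{\cH^1}+C\|e\|_2 .
\]
The remaining terms are $b(u)y\cdot\nabla\chi_i$ for $i\in I_+$ and
$\chi_0\,y\cdot\nabla b(u)$. They are bounded in $L^2$ by $C\|e\|_{\cH^1}$, so
they contribute at most $C\|e\|_{\cH^1}\|e\|_2$. Altogether,
\[
(\cA e,e)_{\cH^0}\ge\big(\tfrac34c_1-c\eps\big)\|e\|_{\cH^1}^2
-C\|e\|_{\cH^1}\|e\|_{H^{1/2}} .
\]
Fix $\eps$ with $c\eps\le c_1/4$. Since
$\cH^1\Subset H^{1/2}(\Omega)\subset\cH^0$, Ehrling's lemma gives
\eqref{garding}.

\emph{Step 4: conclusion.}
By Lemma~\ref{lem:ell}, the data $G$ and $k$ add to $y$ a field whose norm in
$L^2(L^2_{-s})$ is at most $C(\|G\|_{2,Q_T}+\|k\|_2)$. The map
$y\mapsto\sT(y,b(u))$ is bounded from $L^2_{-s}$ to $\cH^{-1}$, so this field
can be absorbed in $F$. The estimate and uniqueness now follow from
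\eqref{garding} and Gronwall's lemma.

The operator $-\Delta$ satisfies an inequality of the form \eqref{garding}, and
so do its convex combinations with $\cA$. By the method of continuity it
suffices to solve the heat equation in $\cW$. For $i\ge1$, solve it on $\R^2$
with data $(\chi_iF,\chi_ie_0)$ and multiply the result by $\eta_i$. The errors
are smooth. Remove them, and account for $(\chi_0F,\chi_0e_0)$, by solving a
Dirichlet problem in $L^2(H_0^1)$. The sum $e$ lies in $L^2(H^{1-s})$. Each
$\chi_ie$ solves a heat equation whose source is $\chi_iF$ plus an element of
$L^2(H^{-s})$. Hence $e\in\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Existence is Theorem~\ref{thm:ex}. The difference $e=\tilde u-u$ lies in
$L^2(\cH^1)$ by \eqref{dyadic}, and $|\nabla w|\le c/r$ by \eqref{crit}. The
functions $F$ and $G$ in \eqref{data} vanish near the wells, so
Lemma~\ref{lem:reg} gives
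\[
\|F\|_{2,Q_T}+\|G\|_{2,Q_T}+\|e_0\|_{C^1}\le C\sum_i|h_i| .
\]
Thus $e\in\cW$, and Lemma~\ref{lem:lin} yields
\begin{equation}\label{lip}
\|e\|_{\cW}+\|\nabla w\|_{L^2(L^2_{-s})}\le C|\tilde m-m| .
\end{equation}
Taking $\tilde m=m$ proves uniqueness. For stability, use
\begin{equation}\label{euler}
(u_{\tilde m}-u)\circ\Phi=e+u-u\circ\Phi,\qquad
(p_{\tilde m}-p)\circ\Phi=w+p-p\circ\Phi,
\end{equation}
together with $\nabla u\in L^2(Q_T)$ and $\nabla p\in L^\infty(L^q)$.
\end{proof}

\begin{remark}
By uniqueness, the whole sequence $u_n$ in the proof of Theorem~\ref{thm:ex}
converges in $L^2(Q_T)$, and the limit does not depend on the shapes
$\varrho_{i,n}$ of the wells. The condition $f_i(0)=0$ was used only in
Lemma~\ref{lem:blow}. Without it the blow-up limit at $t=0$ can be a
self-similar front. Such fronts are subject to fingering at high rates
\cite{TH}, and we make no claim about that case.
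\end{remark}

\subsection{Differentiability}

From now on $\cA_0$ and $\cA$ refer to the linearized system at $m$. Away from
the wells the adjoint system is, up to sign, that of \cite{ST2} without the
time derivative in the second equation:
\begin{equation}\label{adj}
\begin{cases}
-\partial_t\zeta-\varphi'(u)\Delta\zeta+g'(u)\nabla p\cdot\nabla\zeta
+d'(u)\nabla p\cdot\nabla\Pi=u-U,\\
-\dv\big(d(u)\nabla\Pi+g(u)\nabla\zeta\big)=p-P,\\
\zeta|_{\partial\Omega}=\Pi|_{\partial\Omega}=0,\qquad\zeta|_{t=T}=0 .
\end{cases}
\end{equation}
We must say what is required at the wells. Let $\eta=\sum_{i\in I_-}\eta_i$ and
\begin{gather*}
\Theta=\Pi+\eta\,b(u)\zeta,\qquad
Z=b(u)\nabla\big((1-\eta)\zeta\big)-\eta\,\zeta\nabla b(u),\\
z=\nabla\Theta+Z=\nabla\Pi+b(u)\nabla\zeta .
\end{gather*}
Thus the adjoint pressure $\Theta$ equals $\Pi$ near the injection wells and
$\Pi+b(u)\zeta$ near the production wells.

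Smooth functions are dense in $\cH^{-1}$ by Friedrichs' lemma. Its dual
$\mathcal Z$ is therefore the space of sums $\sum\chi_i\zeta_i$ with
$\zeta_0\in H_0^1(\Omega)$ and $\zeta_i\in H^{1-s_i}(\R^2)$. For
$\zeta\in\mathcal Z$ we have $Z\in L^2_s$, by \eqref{hardy} and \eqref{holder}.
An \emph{adjoint state} is a pair $\zeta\in L^2(\mathcal Z)$,
$\Theta\in L^2(H_0^1)$ such that $-\dv(d(u)z)=p-P$ in $Q_T$ and
\begin{equation}\label{adjw}
\int_0^T\langle\partial_te+\cA_0e,\zeta\rangle\,dt
+\int_{Q_T}d'(u)\,e\,\nabla p\cdot z=\int_{Q_T}(u-U)e
\qquad\forall e\in\cW_0 .
\end{equation}
By Lemma~\ref{lem:ell}, $\nabla\Theta$ and $z$ lie in $L^2(L^2_s)$. Hence the
middle integral converges, and $\Theta$ has Lebesgue values
$\Theta(x_i,\cdot)\in L^2(0,T)$.

For a field $\xi\in C_c^\infty(\Omega)^2$ that is constant near each well, put
$A_\xi=(\dv\xi)I-D\xi-D\xi^\top$ and
\begin{align*}
M_\xi(t)&=\langle\xi\cdot\nabla u,\zeta\rangle,\\
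\cE_\xi(t)&=\int_\Omega\Big(A_\xi v\cdot z-A_\xi\nabla\varphi(u)\cdot\nabla\zeta
-(\dv\xi)\,\zeta\,\partial_tu\\
&\hspace{3cm}-(u-U)\,\xi\cdot\nabla u-(p-P)\,\xi\cdot\nabla p\Big)dx .
\end{align*}

\begin{theorem}\label{thm:diff}
Assume (H1) and (H2). Every design $m$ has exactly one adjoint state. The
function $M_\xi$ is continuous on $[0,T]$, and $M_\xi(T)=0$. As the design
$\tilde m=(x_i+h_i,f_i+k_i)$ converges to $m$,
\[
J_0(\tilde m)=J_0(m)+\sum_{i=1}^N\Big(h_i\cdot\nabla_{x_i}J_0
+\int_0^Tk_i(t)\,\Theta(x_i,t)\,dt\Big)+o(|\tilde m-m|),
\]
where, for $h\in\R^2$ and $\xi=h\eta_i$,
\begin{equation}\label{volume}
h\cdot\nabla_{x_i}J_0=M_\xi(0)+\int_0^T\cE_\xi\,dt .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the adjoint state.}
Any $\zeta\in L^2(\mathcal Z)$ determines $\Theta$ through the elliptic
equation. Let $e,w,y,G,k$ satisfy the second line of the linearized system at
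some time. By the definition of $\sT$, and by mollification in the dual spaces
$L^2_{\pm s}$,
\begin{gather*}
\langle\sT(y,b(u)),\zeta\rangle=-\int y\cdot Z,\qquad
\int y\cdot\nabla\Theta=-\sum_ik_i\Theta(x_i),\\
\int d(u)\nabla w\cdot z=\int(p-P)w .
\end{gather*}
Since $Z=z-\nabla\Theta$, these combine to
\begin{equation}\label{green}
\langle\sT(y,b(u)),\zeta\rangle=\int\big((p-P)w+d'(u)\,e\,\nabla p\cdot z
-G\cdot z\big)-\sum_ik_i\Theta(x_i).
\end{equation}
Let $\mathcal I(e,w)=\int_{Q_T}\big((u-U)e+(p-P)w\big)$. By \eqref{green} with
$G=0$ and $k=0$, condition \eqref{adjw} says that
$\int_0^T\langle\partial_te+\cA e,\zeta\rangle\,dt=\mathcal I(e,w)$ for all
$e\in\cW_0$, where $w$ is the pressure generated by $e$. By
Lemma~\ref{lem:lin}, $\partial_t+\cA$ is an isomorphism from $\cW_0$ onto
$L^2(\cH^{-1})$. So there is exactly one such $\zeta$.

Away from the wells, \eqref{adjw} gives
\begin{equation}\label{adjz}
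-\partial_t\zeta-\varphi'(u)\Delta\zeta-b'(u)v\cdot\nabla\zeta
=u-U-d'(u)\nabla p\cdot z,\qquad\zeta(T)=0,
\end{equation}
where $v\cdot\nabla\zeta=\dv(\zeta v)$. There
$\partial_t\zeta+\dv(\varphi'(u)\nabla\zeta)$ is locally in $L^2(H^{-1})$, and
the coefficient is Lipschitz in $x$. Local regularity gives first
$\zeta\in L^2(H^1)$ and then $\zeta\in W_2^{2,1}$, away from the wells and on
the whole time interval. Near $x_i$ we have $\zeta\in L^2(H^{1-s_i})$ and, by
\eqref{adjw}, $\partial_t\zeta\in L^2(H^{-1-s_i})$. Hence
$\zeta\in C([0,T];H^{-s_i})$ there, with $\zeta(T)=0$. Also
$\nabla u\in C([0,T];H^{s_i})$ near $x_i$. For $i\in I_-$ this was noted after
\eqref{dyadic}. For $i\in I_+$ it follows from \eqref{crit}, dominated
convergence in $L^2_{-s}$, and \eqref{hardy}. This proves the assertions on
$M_\xi$.

For $e\in\cW$, integration by parts in time adds the term
$-\langle e(0),\zeta(0)\rangle$ to the right side of \eqref{adjw}. With
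\eqref{green}, every solution of the linearized system therefore satisfies
\begin{equation}\label{dual}
\mathcal I(e,w)=\langle e_0,\zeta(0)\rangle+\int_0^T\Big(\langle F,\zeta\rangle
+\int G\cdot z+\sum_ik_i\Theta(x_i,t)\Big)dt .
\end{equation}

\emph{Step 2: difference quotients.}
Let $\tilde m_n\to m$ with $\tilde m_n\ne m$. Divide the increments of the sites
and rates, and the differences $e$ and $w$, by $|\tilde m_n-m|$. By
\eqref{lip}, along a subsequence the quotients converge weakly to some
$(h,k,e,w)$. By \eqref{lip} and Lemma~\ref{lem:reg}, we may assume that
$\tilde u_n$, $\nabla\tilde u_n$, $\tilde v_n$ converge almost everywhere to
$u$, $\nabla u$, $v$. The bounds \eqref{crit} and \eqref{holder} are uniform.
So the coefficients of size $1/r$ in \eqref{L} converge strongly in
$L^2(L^2_{-s})$. Near the production wells the coefficient
$\tilde v_n\cdot\nabla b^\sharp$ converges in $L^2(L^1)$, and there the
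quotients of $e$ are bounded in $L^2(H^{1+s})\subset L^2(L^\infty)$.

We can thus pass to the limit in the sense of distributions. The pair $(e,w)$
solves the linearized system with $k$ and with
\begin{equation}\label{dataxi}
F=-(\dv\xi)\,\partial_tu+\dv(A_\xi\nabla\varphi(u)),\qquad G=A_\xi v,\qquad
e_0=\xi\cdot\nabla u_0,
\end{equation}
where $\xi=\sum h_i\eta_i$. By \eqref{euler}, the quotients of
$u_{\tilde m_n}-u$ converge weakly in $L^2(Q_T)$ to $e-\xi\cdot\nabla u$, and
those of $p_{\tilde m_n}-p$ converge weakly in $L^2(L^{4/3})$ to
$w-\xi\cdot\nabla p$. Moreover $p_{\tilde m_n}\to p$ in $L^4(Q_T)$, since the
pressures are bounded in every $L^q(Q_T)$, $q<\infty$. Hence
\[
\frac{J_0(\tilde m_n)-J_0(m)}{|\tilde m_n-m|}\longrightarrow
\mathcal I(e-\xi\cdot\nabla u,\,w-\xi\cdot\nabla p).
\]
By \eqref{dual} and \eqref{dataxi}, the limit is the bounded linear form in the
statement, evaluated at $(h,k)$. Every sequence has such a subsequence, and the
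expansion follows.
\end{proof}

\subsection{Sensitivity to the Site of a Well}

\begin{theorem}\label{thm:site}
Besides (H1) and (H2), assume
\begin{description}
\item[(H3)] $b'>0$ on $[0,1]$.
\end{description}
Let $m$ be a design, and let $i$ be an injection or production well with
$f_i(t)\ne0$ for $0<t<T$. Then $x_i$ is a Lebesgue point of
$\nabla\Theta(\cdot,t)$ for almost every $t$, the function
$\nabla\Theta(x_i,\cdot)$ is locally integrable on $(0,T)$, and
\eqref{formula} holds.
\end{theorem}

The proof needs two lemmas. Put $x_i=0$ and fix $t_*\in(0,T)$. Until the end of
Lemma~\ref{lem:asym}, function spaces refer to a cylinder centred at $(0,t_*)$,
which may shrink finitely many times.

By Lemmas \ref{lem:prod} and \ref{lem:blow}, $u$ has a limit $u_*$ at
$(0,t_*)$, and $u_*=0$ if $i\in I_+$. Set $a=\varphi'(u)$, $a_*=\varphi'(u_*)$,
\[
\lambda=\frac{|f_i(t_*)|\,b'(u_*)}{2\pi a_*},\qquad
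\lambda_1=\min(\lambda,1),\qquad
\sigma=\frac{\sqrt{\lambda^2+4}-\lambda}2 .
\]
Then $\sigma+\lambda_1>1$, and $s<\sigma<1$ by \eqref{s}. Let
$X=b'(u)v-\nabla a$ if $i\in I_+$, and $X=-b'(u)v$ if $i\in I_-$. Define
\[
\cL\phi=-\dv(a\nabla\phi)-X\cdot\nabla\phi,\qquad
\cL^*\phi=-\dv(a\nabla\phi-\phi X).
\]
By Lemma~\ref{lem:blow},
\begin{equation}\label{freeze}
|a-a_*|+r|\nabla a|+r\,\big|X-a_*\lambda\,x/|x|^2\big|\to0
\quad\text{as }(x,t)\to(0,t_*).
\end{equation}

\begin{lemma}\label{lem:model}
The following statements hold with either sign.
\begin{enumerate}
\item[(i)] Let $s\le\kappa<\sigma$. If $\phi\in L^2(H^{1+s})$ and
$\pm\partial_t\phi+\cL\phi\in L^2(L^2_{\kappa-1})$, then
$\phi\in L^2(H^{1+\kappa})$.
\item[(ii)] Let $0<\kappa<\lambda_1$. If $\phi\in L^2(H^{1-s})$,
$\nabla\phi\in L^2(L^2_{-s})$ and
$\pm\partial_t\phi+\cL^*\phi\in L^2(L^2_{\kappa-1})$, then $\nabla\phi$ and
$\phi/r$ lie in $L^2(L^2_\kappa)$.
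\end{enumerate}
\end{lemma}

\begin{proof}
Reversing time if necessary, take the sign $+$. Modify the coefficients outside
a small cylinder so that the quantity in \eqref{freeze} is uniformly small on
$\R^2\times\R$. Multiply $\phi$ by a product of cutoffs in $x$ and $t$ supported
in the cylinder. The hypotheses are preserved, and $\phi$ now has zero initial
value.

(i) By \eqref{K1}, \eqref{hardy} and \eqref{mult},
\[
\langle\cL\phi,\Lambda^{2\kappa}\phi\rangle\ge
\Big(a_*\Big(1-\frac{\lambda\kappa}{1-\kappa^2}\Big)-\eps\Big)|\phi|_{1+\kappa}^2,
\]
with $\eps$ as small as we wish. The constant is positive because
$\kappa<\sigma$. Apply Lions' theorem to the form
$\langle\cL\phi,(1+\Lambda^{2\kappa})\phi'\rangle$. The Cauchy problem is
uniquely solvable in $L^2(H^{1+\kappa})$ for sources in $L^2(H^{\kappa-1})$.
Our source is of this kind by \eqref{hardy}. The same holds with $s$ in place
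of $\kappa$, so the solution obtained is $\phi$.

(ii) Let $\varrho=\min(|x|,1)$. If $\phi=\varrho^\kappa\psi$ has compact support
in $\R^2\setminus\{0\}$, then $\int\psi K\psi=0$, and so
\[
\int\Big(\nabla\phi-\lambda\phi\frac{x}{|x|^2}\Big)\cdot
\nabla(\varrho^{-2\kappa}\phi)
=\int|\nabla\psi|^2+\kappa(\lambda-\kappa)\int_{B_1}\frac{\psi^2}{|x|^2}.
\]
Let $H=L^2(\varrho^{-2\kappa}dx)$, and let $V$ be the completion of
$C_c^\infty(\R^2\setminus\{0\})$ in the norm
$\|\nabla\phi\|_H+\|\phi/\varrho\|_H$. By the identity and \eqref{freeze}, the
form $\langle\cL^*\phi,\varrho^{-2\kappa}\phi'\rangle$ satisfies
G{\aa}rding's inequality on $V$. Our source defines an element of $L^2(V')$, so
there is a solution in $L^2(V)\subset L^2(H^1)$. Its flux is square integrable
and the source is integrable. Logarithmic cutoffs therefore show that it solves
the equation across the origin. Its difference from $\phi$ solves the
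homogeneous Cauchy problem in $L^2(H^{1-s})$. This difference is zero, because
the transposed problem is solvable in $L^2(H^{1+s})$ by the proof of (i).
\end{proof}

\begin{lemma}\label{lem:asym}
There are $\mu,\nu\in(0,1)$ with $\mu+\nu>1$, a number $\kappa>1$, and an
integrable function $z_i(t)$, such that
\[
\nabla u\in L^2(L^2_\mu),\qquad\nabla\zeta,\ z\in L^2(L^2_\nu),\qquad
Z,\ z-z_i\in L^1(L^2_\kappa).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the saturation.}
If $i\in I_-$, then $\partial_tu+\cL u=0$. By Lemma~\ref{lem:model}(i),
$u\in L^2(H^{1+\mu})$ for every $\mu<\sigma$.

Let $i\in I_+$ and $0<\mu<\lambda_1$. Near $(0,t_*)$ we have
$(-a\Delta+b'(u)v\cdot\nabla)r^\mu\ge cr^{\mu-2}$ with $c>0$. Take $t_1<t_*$
close to $t_*$ and $\delta$ small. Then $(r^2/(t-t_1))^{\mu/2}$ is a
supersolution of \eqref{kirch} in $\{0<r^2<\delta(t-t_1)\}$, for $t$ near
$t_*$. It is a positive constant on the lateral boundary, while $u\to0$ on the
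axis by Lemma~\ref{lem:blow}. The maximum principle and Lemma~\ref{lem:reg}
give
\begin{equation}\label{decay}
u+r|\nabla u|\le Cr^\mu\qquad\text{for every }\mu<\lambda_1 .
\end{equation}

\emph{Step 2: the elliptic equation.}
Let $d^0=d(u(0,t))$. At both kinds of well, $|d(u)-d^0|\le Cr^\gamma$ for some
$\gamma>0$. At each time,
\[
\Delta\Theta=\dv S+(P-p)/d^0,\qquad S=(1-d(u)/d^0)\,z-Z .
\]
Restrict $S$ to a small disc. On a smaller disc, $z-Z-\mathcal RS$ has
$C^{1/2}$ norm at most $C(1+\|z\|_2+\|Z\|_2)$. The operator $\mathcal R$ is
bounded on $L^2_\kappa$ for $|\kappa|<1$. We gain the power $\gamma$ at each
use of this fact, so $Z\in L^2_\kappa$ implies $z\in L^2_\kappa$ when
$0<\kappa<1$.

For $1<\kappa<2$, the map $S\mapsto\mathcal RS-(\mathcal RS)(0)$ is bounded on
$L^2_\kappa$. Indeed, its kernel is $O(|x||x'|^{-3})$ for $|x'|>2|x|$ and
$O(|x'|^{-2})$ for $|x'|<|x|/2$. These parts are bounded by Schur's test, and
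the remaining part by the $L^2$ bound on dyadic annuli. Consequently, if
$Z\in L^2_\kappa$ for some $\kappa>1$, then $z-z_i\in L^2_{\kappa'}$ for a
vector $z_i$ and some $\kappa'>1$. All these bounds are affine in the norms of
the data and uniform in time.

\emph{Step 3: an injection well.}
Here $Z=b(u)\nabla\zeta$, and \eqref{adjw} gives
$-\partial_t\zeta+\cL\zeta=O(1+|z|/r)$. Suppose that
$\zeta\in L^2(H^{1+\nu})$, as is the case for $\nu=s$. By \eqref{decay} and
\eqref{hardy}, $Z\in L^2(L^2_{\nu+\mu})$. Step 2 and Lemma~\ref{lem:model}(i)
improve $\nu$ to any $\nu'\le\nu+\mu$ with $\nu'<\sigma$. So every $\nu<\sigma$
is reached in finitely many steps. Choose $\mu<\lambda_1$ and $\nu<\sigma$ with
$\mu+\nu>1$, and apply Step 2 once more.

\emph{Step 4: a production well.}
Here $Z=-\zeta\nabla b(u)$. By \eqref{hardy}, $\zeta/r\in L^2(L^2_{-s})$.
Caccioppoli's inequality for \eqref{adjz} on dyadic annuli then gives
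$\nabla\zeta\in L^2(L^2_{-s})$. Since
$\cA_0e=\cL e-\dv(e\nabla a)+e\,v\cdot\nabla b'(u)$, we obtain from
\eqref{adjw} and \eqref{holder}, across the origin,
\[
-\partial_t\zeta+\cL^*\zeta
=O\Big(r^{\alpha-1}\big(|\nabla\zeta|+|\zeta|/r\big)+|z|/r+1\Big).
\]
Suppose that $\nabla\zeta$ and $\zeta/r$ lie in $L^2(L^2_\nu)$ with $\nu\ge-s$.
Then $Z\in L^2(L^2_{\nu+\alpha})$. Step 2 and Lemma~\ref{lem:model}(ii) improve
$\nu$ to any $\nu'\le\nu+\alpha$ with $0<\nu'<\lambda_1$. So every
$\nu<\lambda_1$ is reached. Choose $\mu<\sigma$ and $\nu<\lambda_1$ with
$\mu+\nu>1$. On the annulus $O_R=\{R<|x|<2R\}$, the inequalities of H\"older
and Sobolev give
\begin{align*}
\|Z\|_{2,O_R}&\le c\,\|\zeta\|_{2/\mu,\,O_R}\|\nabla u\|_{2/(1-\mu),\,O_R}\\
&\le cR^{\mu+\nu}\big(\|\nabla\zeta\|_{L^2_\nu}+\|\zeta/r\|_{L^2_\nu}\big)
\|u\|_{H^{1+\mu}} .
\end{align*}
Thus $Z\in L^1(L^2_\kappa)$ for $\kappa<\mu+\nu$, and Step 2 concludes.
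\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:site}]
By Lemma~\ref{lem:asym}, $z_i(t)$ is the Lebesgue value of
$\nabla\Theta=z-Z$ at $x_i$, and it is locally integrable on $(0,T)$.
We claim that, for $\xi=h\eta_i$,
\begin{equation}\label{noether}
\cE_\xi-M_\xi'=f_i\,h\cdot z_i\qquad\text{in }\mathcal D'(0,T).
\end{equation}
Integrating over $(\tau,T-\tau)$ and using \eqref{volume}, the continuity of
$M_\xi$ and $M_\xi(T)=0$, we then obtain \eqref{formula}.

First let $\xi$ vanish near all the wells. Compose $(u,p)$ with
$\mathrm{id}+\eps\xi$ and differentiate the transformed equations at $\eps=0$.
This shows that $(\xi\cdot\nabla u,\xi\cdot\nabla p)$ solves the linearized
equations with the data \eqref{dataxi} and $k=0$. On the support of $\xi$ we
have $u,\zeta\in W_2^{2,1}$ and $p\in L^\infty(H^2)$. So we may differentiate
$M_\xi$, and \eqref{adjz} and \eqref{green} give $M_\xi'=\cE_\xi$.

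It follows that the left side of \eqref{noether} is unchanged if $\xi$ is
replaced by $\xi_R=h\chi(x/R)$. Here $\chi$ is a radial cutoff, equal to $1$
near $0$, whose gradient is supported in $O_1$. We test with a function
$\theta(t)$ supported near some $t_*$ and let $R\to0$. All time integrals below
are over the support of $\theta$. By Lemma~\ref{lem:asym},
\[
\omega_R:=R^{-1}\int\|\nabla u\|_{2,O_R}
\big(\|\nabla\zeta\|_{2,O_R}+\|z\|_{2,O_R}\big)dt=O(R^{\mu+\nu-1})\to0 .
\]
The function $M_{\xi_R}$ and the last two terms of $\cE_{\xi_R}$ tend to $0$ by
dominated convergence. The second term of $\cE_{\xi_R}$ contributes
$O(\omega_R)$.

For the third term, let $\zeta_R(t)$ be the mean of $\zeta$ against a smooth
probability density at scale $R$ supported in $O_R$, and let
$n_R(t)=\int u\dv\xi_R$. Substitute
$\partial_tu=\Delta\varphi(u)-v\cdot\nabla b(u)$ and integrate by parts.
Poincar\'e's inequality on $O_R$ shows that the part containing
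$\zeta-\zeta_R$ is $O(\omega_R)$. What remains is
\[
-\int\theta\,\zeta_R\,n_R'\,dt=\int(\theta'\zeta_R+\theta\zeta_R')\,n_R\,dt .
\]
Since $\int\dv\xi_R=0$, we have $|n_R|\le cR\|\nabla u\|_{2,O_R}$. Moreover
$|\zeta_R|\le cR^{-1}\|\zeta\|_{2,O_R}$, and \eqref{adjz} gives
\[
|\zeta_R'|\le cR^{-2}\big(\|\nabla\zeta\|_{2,O_R}+\|z\|_{2,O_R}\big)+c .
\]
So this part is $O(\omega_R)+o(1)$.

In the first term, $|A_{\xi_R}v|\le cR^{-2}\mathbf 1_{O_R}$. Replacing $z$ by
$z_i$ costs $O(R^{\kappa-1})$. Replacing then $v$ by $f_iE_i$ costs $o(1)$, by
Lemma~\ref{lem:blow}. With $\chi_R=\chi(\cdot/R)$,
\[
A_{\xi_R}E_i=(h\cdot\nabla\chi_R)E_i-(E_i\cdot\nabla\chi_R)h
-(h\cdot E_i)\nabla\chi_R=-(E_i\cdot\nabla\chi_R)h,
\]
because $\nabla\chi_R$ is parallel to $E_i$. The integral of this field is $h$.
Hence the first term tends to $\int\theta f_i\,h\cdot z_i\,dt$. A partition of
unity in time proves \eqref{noether}.
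\end{proof}

\subsection{Necessary Optimality Conditions}

Let $\mathcal K$ be a nonempty compact set of $N$-tuples of distinct points of
$\Omega$. For instance, it may prescribe a minimal spacing and a minimal
distance from the boundary. Let $\mathcal F$ be a nonempty closed convex subset
of $H^1(0,T)^N$ whose elements satisfy \eqref{design}.

\begin{theorem}\label{thm:opt}
Assume (H1) and (H2). The functional \eqref{cost} attains its minimum on
$\mathcal K\times\mathcal F$. Let $(\bar x,\bar f)$ be a local minimizer, and
let $\bar\Theta$ be its adjoint pressure.
\begin{enumerate}
\item[(i)] For every $f\in\mathcal F$,
\[
\sum_{i=1}^N\int_0^T\Big(\big(\bar\Theta(\bar x_i,t)
+q_0\beta_1|\bar f_i|^{2q_0-2}\bar f_i\big)(f_i-\bar f_i)
+\beta_2\bar f_i'\,(f_i-\bar f_i)'\Big)dt\ge0 .
\]
\item[(ii)] For every $(h_i)$ in the tangent cone of $\mathcal K$ at $\bar x$,
the gradients \eqref{volume} satisfy $\sum_ih_i\cdot\nabla_{x_i}J_0\ge0$.
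\item[(iii)] Assume also (H3). If $\bar f_i\ne0$ on $(0,T)$, and if all small
displacements of $\bar x_i$ keep $\bar x$ in $\mathcal K$, then
\[
\lim_{\tau\downarrow0}\int_\tau^{T-\tau}
\bar f_i(t)\,\nabla\bar\Theta(\bar x_i,t)\,dt=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The rates of a minimizing sequence are bounded in $H^1(0,T)$. Along a
subsequence they converge weakly in $H^1$ and uniformly, and the sites converge
in $\mathcal K$. By Theorem~\ref{thm:diff}, $J_0$ is continuous along this
subsequence, and the remaining terms of $J$ are weakly lower semicontinuous.
So the limit is a minimizer.

For (i), apply Theorem~\ref{thm:diff} along the segment from $\bar f$ to $f$.
For (ii), apply it to sites converging to $\bar x$ in $\mathcal K$, with the
rates fixed. Under the assumptions of (iii), statement (ii) gives
$\nabla_{x_i}J_0=0$, and Theorem~\ref{thm:site} identifies this gradient.
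\end{proof}


\end{document}
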